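# TWO LEVELS ARE ENOUGH: A SHORT PROOF OF MULTISCALE DISENTANGLEMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A basic question in representation learning is when an encoder gives each generative factor its own coordinate. The multiscale disentanglement theorem of Anonymous (2026) answers it for factorized encoders that see the data at many noise levels. Its proof passes through the Cramér–Rao bound, the Bernstein–von Mises theorem and Hadamard's inequality. Here, we give a short proof built on two facts. For a linear generator, a code whose posterior factorizes at two noise levels must be aligned with the factors. For a weakly nonlinear generator, every relevant mutual information stays close to its linear value, uniformly in the noise level. The argument covers arbitrary invertible codes, where the original covers rotations, and it makes the original approximations explicit. Counterexamples show that some approximation is unavoidable.

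## 1 INTRODUCTION

Independence of the generative factors is not enough to recover them from data (Locatello et al., 2019), so an account of disentanglement must say what else breaks the symmetry. One candidate is the diagonal covariance of the encoder. It selects the principal axes in linear variational autoencoders (Lucas et al., 2019) and favors orthogonal Jacobian columns in nonlinear ones (Rolínek et al., 2019; Reizinger et al., 2022).

A second body of work constrains the generator. Identifiability has been studied for additive maps (Lachapelle et al., 2023), for near-isometries (Buchholz & Schölkopf, 2025), and for orthogonal Jacobians with further conditions on their variation (Allen, 2024; Simon et al., 2026). These results do not describe how a code behaves as the noise changes.

Anonymous (2026) address that question. Their theorem says that if independent factors act on the image orthogonally and with distinct energies, the most informative factorized code has one latent per factor. The assignment is the same at all noise levels, and the latents activate in order of decreasing energy. Their proof, the only one we know, locates a threshold for each factor, approximates the posterior of the active factors by a Gaussian, removes a rotational ambiguity, and labels the axes by their thresholds.

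We linearize the generator instead. The posterior is then exactly a product, for any factor densities and at any noise level, so there is no active set to track and no labeling step. Uniqueness reduces to the fact that a matrix commuting with a diagonal matrix with distinct entries is diagonal. Apart from textbook facts about integration and information, we import only the I-MMSE relation, which the original proof also uses.

## 2 PRELIMINARIES

### 2.1 Generative Factors and Their Energies

Let $Y=(Y_1,\dots,Y_K)$ have independent coordinates with mean zero and unit variance. At signal-to-noise ratio (SNR) $\gamma>0$ we observe
$$X_\gamma=\sqrt\gamma\, f(Y)+\epsilon,$$
where $\epsilon$ is an independent standard Gaussian vector. The Jacobian $J(y)$ of $f$ has orthogonal columns. Their squared norms $a_1(y)<\dots<a_K(y)$ are the *energies*.

Write $B=J(0)$, $a_k=a_k(0)$ and $A=B^\top B=\operatorname{diag}(a_k)$. We measure nonlinearity by a number $\eta\ge0$ such that
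$$e^{-\eta}\|B(y-y')\|\le\|f(y)-f(y')\|\le e^{\eta}\|B(y-y')\| \tag{1}$$
for all $y,y'$ in the support of $Y$.

### 2.2 Factorized Encoders and the Variational Gap

A *code* is a tuple $Z=(Z_1,\dots,Z_M)$ of $M\ge K$ nonconstant measurable functions of $Y$ that together determine $Y$. It is *aligned* if $M=K$ and, after a permutation, $Z_k$ and $Y_k$ are functions of each other for every $k$. Null sets are ignored throughout.

Given $X_\gamma=x$, the best factorized encoder misses the posterior of $Z$ by
$$\Delta_\gamma(Z\mid x)=\min_{q_1,\dots,q_M}\mathrm{KL}\big(P_{Z\mid X_\gamma=x}\,\|\,q_1\otimes\dots\otimes q_M\big).$$
The minimum is attained at the posterior marginals. We call the average $\Delta_\gamma(Z)=\mathbb E\,\Delta_\gamma(Z\mid X_\gamma)$ the *gap*. The encoder retains $I(Y;X_\gamma)-\Delta_\gamma(Z)$ nats in the sense of Barber & Agakov (2003), so a smaller gap means a more informative code. This is the criterion used in the de-rotation step of Anonymous (2026, Appx. A.6).

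Let $\mathrm{TC}(Z)=\mathrm{KL}(P_Z\|\bigotimes_iP_{Z_i})$. Expanding $\mathrm{KL}(P_{Z,X_\gamma}\|\bigotimes_iP_{Z_i}\otimes P_{X_\gamma})$ by the chain rule in two ways gives
$$\Delta_\gamma(Z)=\mathrm{TC}(Z)+I(Y;X_\gamma)-\sum_i I(Z_i;X_\gamma), \tag{2}$$
the identity behind correlation explanation (Ver Steeg & Galstyan, 2014).

### 2.3 Mutual Information and Denoising

For any random vector $W$ with $\mathbb E\|W\|^2<\infty$, independent of $\epsilon$, the I-MMSE relation (Guo et al., 2005, Theorem 2) reads
$$\frac{d}{d\gamma}I(W;\sqrt\gamma\,W+\epsilon)=\frac12\,\mathbb E\big\|W-\mathbb E[W\mid\sqrt\gamma\,W+\epsilon]\big\|^2. \tag{3}$$
The right side is at most $\frac12\operatorname{tr}\operatorname{Cov}(W)$, with equality at $\gamma=0$.

## 3 MULTISCALE DISENTANGLEMENT

**Theorem 3.1** (Disentangled hierarchy, informal)**.** *Let the factors be independent and act orthogonally with distinct energies.*

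1. *One aligned code is maximally informative at all noise levels, to within $2K^2\eta$ nats.*
2. *Over two or more noise levels, it strictly beats any given non-aligned code once $\eta$ is small enough.*
3. *Its latents activate at SNRs of order $1/a_k$, from $Y_K$ down to $Y_1$, and stay active.*
4. *At high SNR its gap vanishes even for fixed $\eta$, while that of every mixing rotation does not. Its encoder becomes a diagonal Gaussian centered at the factor estimates $\hat y_k$.*

Appx. A gives the formal statement and the full proof. The idea is that a ratio of two product densities is a product. In the linear model, changing the observation tilts the posterior by a linear function of the image, and changing the SNR tilts it by the squared norm of the image. If all these posteriors factorize, the image is a sum of one term per latent, and the terms obey Pythagoras' theorem. They are therefore orthogonal, and distinct energies force them onto the factor axes. The conclusion transfers to nonlinear generators because information in Gaussian noise is monotone in the pairwise distances between images.

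**Relation to the original statement.** Theorem 3.1 of Anonymous (2026) is worded without error terms. Its proof, however, treats the energies as constants, works to leading order in $1/\gamma$, and compares the factor basis only with its rotations. Our parts 1–3 make only the first of these simplifications and bound its cost. Part 4 makes only the other two. The next section shows that the statement is false if all three are dropped.

## 4 EXAMPLES

### 4.1 A Single Noise Level

Let $f(y)=By$, let $Y$ be standard Gaussian, and let $R$ be any rotation. The posterior covariance of $Y$ is $(\mathrm{Id}+\gamma A)^{-1}$, so the code $R(\mathrm{Id}+\gamma_0A)^{1/2}Y$ has zero gap at $\gamma_0$. Part 2 therefore needs two noise levels.

Similarly, $RA^{1/2}Y$ has posterior covariance $\gamma^{-1}(\mathrm{Id}+O(1/\gamma))$, so its gap vanishes at high SNR. A leading-order statement such as part 4 cannot be extended from rotations to all linear codes.

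### 4.2 A Curved Generator

Let $Y$ be standard Gaussian in $\mathbb R^2$, put $w_\pm=y_1\pm y_2$, and set
$$f(y)=(y_1,\;2y_2,\;\delta\cos w_+,\;\delta\sin w_+,\;\delta\cos w_-,\;\delta\sin w_-).$$
Then $J^\top J=\operatorname{diag}(1+2\delta^2,\,4+2\delta^2)$ and the second derivatives are $O(\delta)$. All the original assumptions hold for small $\delta>0$.

Suppose a code has independent latents. Eqs. 2 and 3 give $\Delta_\gamma(Z)=\frac\gamma2d^2+o(\gamma)$ as $\gamma\to0$, where $d$ is the $L^2$ distance from $f(Y)$ to the sums $h_1(Z_1)+h_2(Z_2)$. This distance is zero for $Z=(Y_1+Y_2,\,Y_1-Y_2)$ and positive for $Z=Y$. At low SNR, a $45^\circ$ rotation thus beats the aligned code.

Exact optimality also fails on any finite set of SNRs. We have $\Delta_\gamma(Y)>0$ for every $\gamma$, because the mixed derivative $\partial_1\partial_2\log p(y\mid x)$ at $y=0$ is a nonconstant affine function of $x$. Let $U_k=\Phi(Y_k)$, with $\Phi$ the normal distribution function, and let $Q_n=\lfloor2^nU_2\rfloor$. The code $(Q_n+U_1,\;2^nU_2-Q_n)$ has independent latents. By Eq. 2 its gap is at most $I(Y;X_\gamma)-I(Y_1,Q_n;X_\gamma)$, which tends to zero as $n\to\infty$.

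Hence part 1 needs an error term, and the threshold on $\eta$ in part 2 must depend on the competing code.

## 5 DISCUSSION

Multiscale disentanglement is an exact property of the linear model that is stable under small distortions of distance. This view separates the roles of the hypotheses. Independence and orthogonality make the aligned code lossless, while distinct energies and a second noise level make it unique. Like the original theorem, our result ranks codes by their variational gap. It does not assert that gradient descent on a denoising loss finds the best one.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. It has not been checked by a human reader or a proof assistant.

## A APPENDIX: PROOF OF MULTISCALE DISENTANGLEMENT

**Setup.** The *linear model* is $X^0_\gamma=\sqrt\gamma\,BY+\epsilon$, and $\Delta^0_\gamma$ denotes its gap. Let $\iota_k(s)=I(Y_k;\sqrt s\,Y_k+\xi)$, with $\xi$ an independent standard normal variable. By Eq. 3, $\iota_k$ is continuous and strictly increasing, and $\iota_k(s)\sim s/2$ as $s\to0$. It is unbounded because $Y_k$ has a density.

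**Assumption 1.**

- *(H1) The $Y_k$ are independent, with mean zero and unit variance. Their joint density $p$ is positive and continuous on an open set and zero elsewhere.*
- *(H2) $f$ is continuously differentiable, and $J(y)^\top J(y)=\operatorname{diag}(a_k(y))$ with $0<a_1(y)<\dots<a_K(y)$.*
- *(H3) Eq. 1 holds for some finite $\eta$.*

Here (H1) and (H2) come from (A1)–(A4) of Anonymous (2026). Their (A5) asks, without a constant, that each Jacobian column change little over the prior, and (H3) quantifies this. Indeed, suppose $\|J_k(y)-B_k\|\le\delta\|B_k\|$ on the convex hull of the support, with $\delta\sqrt K<1$. Integrating along a segment gives
$$\|f(y)-f(y')-B(y-y')\|\le\delta\sqrt K\,\|B(y-y')\|,$$
so Eq. 1 holds with $\eta=-\log(1-\delta\sqrt K)$. We do not assume their posterior regularity condition (A6).

**Theorem A.1** (Disentangled hierarchy)**.** *Under Assumption 1, the following hold.*

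*(i)* Optimality. *Every aligned code has $\Delta_\gamma(Z)\le2K^2\eta$ for all $\gamma$.*

*(ii)* Uniqueness. *If $Z$ is not aligned, then $\Delta^0_\gamma(Z)>0$ for all but at most one $\gamma$, and $\Delta_\gamma(Z)\ge\Delta^0_\gamma(Z)-2MK\eta$. Consequently, for any distribution $w$ of SNRs other than a point mass, $c=\int\Delta^0_\gamma(Z)\,dw$ is positive, and aligned codes have a strictly smaller $w$-averaged gap than $Z$ whenever $\eta<c/(4MK)$.*

*(iii)* Hierarchy. *The information $I(Y_k;X_\gamma)$ is nondecreasing in $\gamma$. For $\theta>0$, the onset $\gamma_k=\inf\{\gamma:I(Y_k;X_\gamma)\ge\theta\}$ satisfies*
$$2\theta e^{-2\eta}\le a_k\gamma_k\le\iota_k^{-1}(\theta+2K\eta). \tag{4}$$
*In particular, $\gamma_K<\dots<\gamma_1$ when $\theta$ and $\eta/\theta$ are small enough. The same order holds for any $\theta$ and $\eta$ when the ratios $a_{k+1}/a_k$ are large enough.*

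*(iv)* High SNR. *Almost surely, as $\gamma\to\infty$, we have $\Delta_\gamma(Y\mid X_\gamma)\to0$, while $\liminf\Delta_\gamma(RY\mid X_\gamma)>0$ for every orthogonal $R$ that is not a signed permutation. If $\hat y$ maximizes the likelihood over the support, the total variation distance between the posterior and*
$$\mathcal N\Big(\hat y,\ \operatorname{diag}\big(1/(\gamma a_k(\hat y))\big)\Big)$$
*tends to zero. So does the KL divergence of the posterior from this Gaussian, if $Y$ has finite differential entropy.*

**Proof sketch.** Lemma A.2 solves the linear model, and Lemma A.3 bounds the cost of linearizing. Parts (i)–(iii) follow by substitution. Part (iv) is a separate application of dominated convergence.

The first lemma differences the log-densities of an exponential family, a device familiar from nonlinear ICA (Khemakhem et al., 2020), and then takes projections as in Hoeffding (1948).

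**Lemma A.2** (Two noise levels determine the code)**.** *An aligned code has $\Delta^0_\gamma(Z)=0$ for all $\gamma$. A code with $\Delta^0_\gamma(Z)=0$ at two different SNRs is aligned.*

*Proof.* Since $B^\top B$ is diagonal, Bayes' rule gives
$$p(y\mid x)\propto\prod_kp_k(y_k)\,e^{-\gamma a_k(y_k-\hat y_k)^2/2},\qquad \hat y_k=\frac{\langle B_k,x\rangle}{\sqrt\gamma\,a_k}. \tag{5}$$
This proves the first claim. It also shows that the optimal encoder for latent $k$ sees $x$ only through the factor estimate $\hat y_k$.

For the converse, put $S=A^{1/2}Y$. The density of the posterior with respect to the prior is proportional to
$$\exp\big(\langle b,S\rangle-\tfrac\gamma2\|S\|^2\big),\qquad b=\sqrt\gamma\,A^{-1/2}B^\top x. \tag{6}$$

*Additivity.* Call a variable *additive* if it has the form $\sum_ih_i(Z_i)$. Since $Z$ determines $Y$, two equivalent laws of $Y$ that both make the $Z_i$ independent have an additive log-density ratio. At each of the two SNRs, the posterior is such a law for almost every $b\in\mathbb R^K$.

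Comparing values $b,b'$ at one SNR shows that $\langle b-b',S\rangle$ is additive. These differences span $\mathbb R^K$, so $S$ is additive. Comparing the two SNRs then shows that $\|S\|^2$ is additive. Eq. 6 is therefore a product of functions of single latents, and dividing it out shows that the $Z_i$ are also independent under the prior. We work under the prior from now on.

*Orthogonality.* If $h$ is additive and integrable, its summands are integrable by Fubini's theorem, and so
$$h-\mathbb Eh=\sum_i\big(\mathbb E[h\mid Z_i]-\mathbb Eh\big).$$
Taking $h=S$ gives $S=\sum_iF_i$, where the vectors $F_i=\mathbb E[S\mid Z_i]$ are independent and centered. Taking $h=\|S\|^2$, for which the $i$th term is $\|F_i\|^2-\mathbb E\|F_i\|^2$, gives $\|S\|^2=\sum_i\|F_i\|^2$. Thus $\sum_{i<j}\langle F_i,F_j\rangle=0$. Conditioning this sum on $(Z_i,Z_j)$ leaves $\langle F_i,F_j\rangle=0$ for each $i\ne j$.

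*Alignment.* The matrices $C_i=\operatorname{Cov}(F_i)$ satisfy
$$\sum_iC_i=A,\qquad C_iC_j=\mathbb E\big[F_i\langle F_i,F_j\rangle F_j^\top\big]=0\quad(i\ne j).$$
Each $C_i$ therefore commutes with $A$, and is diagonal because the $a_k$ are distinct. For each $k$, exactly one index $i=i(k)$ has $(C_i)_{kk}\neq0$. Hence $S_k=(F_{i(k)})_k$, and $Y_k$ is a function of $Z_{i(k)}$.

A latent not of the form $Z_{i(k)}$ would be both independent of $Y$ and a function of $Y$, hence constant. So $k\mapsto i(k)$ is onto, and it is a bijection since $M\ge K$. Finally, $(Z_{i(k)},Y_k)$ is independent of the other factors. The law of $Z_{i(k)}$ given $Y_k$ thus equals its law given $Y$, which is a point mass. □

The monotonicity step in the next lemma is the entropic Kneser–Poulsen theorem of Aishwarya & Li (2024). Like them, we interpolate in a doubled space. We derive the step directly from Eq. 3.

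**Lemma A.3** (The cost of linearizing)**.** *For every function $V$ of $Y$ and every $\gamma$,*
$$\big|I(Y;X_\gamma\mid V)-I(Y;X^0_\gamma\mid V)\big|\le K\eta.$$

*Proof.* We use only Eq. 1 and finite second moments. Both survive conditioning on $V$, so we may take $V$ constant.

Let $g,h$ be Lipschitz maps with $\|g(y)-g(y')\|\le\|h(y)-h(y')\|$ on the support. With independent noises, set
$$\Psi(s,t)=I\big(Y;\ \sqrt s\,g(Y)+\epsilon,\ \sqrt t\,h(Y)+\epsilon'\big).$$
Let $Y'$ be a conditionally independent copy of $Y$ given both observations. Apply the chain rule, then Eq. 3 to one observation conditionally on the other:
$$\partial_s\Psi=\tfrac14\mathbb E\|g(Y)-g(Y')\|^2\le\tfrac14\mathbb E\|h(Y)-h(Y')\|^2=\partial_t\Psi.$$
Both derivatives are bounded, so $\Psi$ is Lipschitz, and it is nondecreasing in the direction $(-1,1)$. Hence $\Psi(\gamma,0)\le\Psi(0,\gamma)$.

Write $L(\gamma)=I(Y;X^0_\gamma)$. Applying this comparison to both inequalities of Eq. 1 gives
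$$L(e^{-2\eta}\gamma)\le I(Y;X_\gamma)\le L(e^{2\eta}\gamma).$$
Projecting $X^0_s/\sqrt s$ onto the range of $B$ estimates $BY$ with mean squared error $K/s$. By Eq. 3, $0\le L'(s)\le K/(2s)$, so both bounds lie within $K\eta$ of $L(\gamma)$. □

**Assembling the theorem.**

*Proof. Optimality and uniqueness.* Substituting $I(Z_i;X_\gamma)=I(Y;X_\gamma)-I(Y;X_\gamma\mid Z_i)$ into Eq. 2 gives
$$\Delta_\gamma(Z)=\mathrm{TC}(Z)-(M-1)\,I(Y;X_\gamma)+\sum_iI(Y;X_\gamma\mid Z_i).$$
The first term does not involve the generator. By Lemma A.3, $\Delta_\gamma(Z)$ and $\Delta^0_\gamma(Z)$ are either both infinite or differ by at most $2MK\eta$. Lemma A.2 now gives (i) and (ii).

*Hierarchy.* A noisier observation can be simulated from a cleaner one, so $I(Y_k;X_\gamma)$ is nondecreasing. By Eq. 5, $I(Y_k;X^0_\gamma)=\iota_k(\gamma a_k)$. Writing $Y_{-k}$ for the other factors, we have
$$\iota_k(\gamma a_k)-2K\eta\le I(Y_k;X_\gamma)\le I(Y_k;X_\gamma\mid Y_{-k})\le\tfrac\gamma2\,\mathbb E\operatorname{tr}\operatorname{Cov}(f(Y)\mid Y_{-k})\le\tfrac12e^{2\eta}\gamma a_k.$$
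The four inequalities use Lemma A.3, independence, Eq. 3 and Eq. 1, in that order. Inverting the outer bounds gives Eq. 4. Neither end of Eq. 4 involves the energies, and both equal $2\theta(1+o(1))$ as $\theta\to0$ and $\eta/\theta\to0$. Both ordering claims follow, proving (iii).

*High SNR.* This step is Laplace's method. Fix $\epsilon$ and $Y=y$ with $p(y)>0$, and write a candidate factor vector as $y+u/\sqrt\gamma$. The posterior of $u$ is $\pi_\gamma\propto p_\gamma e^{-H_\gamma}$, where $p_\gamma(u)=p(y+u/\sqrt\gamma)$ and
$$H_\gamma(u)=\tfrac12\big\|\epsilon-\sqrt\gamma\,[f(y+u/\sqrt\gamma)-f(y)]\big\|^2\ \longrightarrow\ H(u)=\tfrac12\|\epsilon-J(y)u\|^2$$
locally uniformly. By Eq. 1, $c_0\|u\|^2-C\le H_\gamma(u)\le C(1+\|u\|^2)$ on the support of $p_\gamma$, with positive constants independent of $\gamma$.

Choose $r>0$ so that $p$ is bounded within distance $r$ of $y$. In each integral below, dominated convergence applies on $\|u\|\le r\sqrt\gamma$. The remaining region contributes an exponentially small amount, since $\int p_\gamma=\gamma^{K/2}$. It follows that
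$$\pi_\gamma\to\mathcal N(m,\Lambda),\qquad m=\arg\min H,\quad\Lambda=\operatorname{diag}(1/a_k(y)),$$
in total variation and in the first two moments. The law $\tilde\pi_\gamma\propto p_\gamma e^{-H}$ is a product by (H1) and (H2), so
$$\Delta_\gamma(Y\mid X_\gamma)\le\mathrm{KL}(\pi_\gamma\|\tilde\pi_\gamma)=\int(H-H_\gamma)\,d\pi_\gamma+\log\frac{\int p_\gamma e^{-H}}{\int p_\gamma e^{-H_\gamma}}\longrightarrow0.$$

The rescaled estimate $\sqrt\gamma(\hat y-y)$ minimizes $H_\gamma$ over the support. It is bounded because $H_\gamma$ grows quadratically, so it tends to $m$. This gives the stated Gaussian approximation. If $p\log p$ is integrable, the same splitting gives $\int\log p_\gamma\,d\pi_\gamma\to\log p(y)$. The entropy of $\pi_\gamma$ then converges to that of $\mathcal N(m,\Lambda)$, which together with the moments gives the KL statement.

Finally, suppose $\Delta_\gamma(RY\mid X_\gamma)\to0$ along a sequence $\gamma\to\infty$. By Pinsker's inequality the limit $\mathcal N(Rm,R\Lambda R^\top)$ is a product, so $R\Lambda R^\top$ is diagonal. As in Lucas et al. (2019) and Anonymous (2026), the distinct entries of $\Lambda$ force $R$ to be a signed permutation. This proves (iv). □
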